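\documentclass[conference,10pt]{IEEEtran}
\usepackage{algorithm,algorithmic,amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ch}{{\rm ch}}

\begin{document}
\title{A Sharp Threshold for Delay Optimality of the Greedy Sensing Order in Hardware Constrained Access to Identical Markov Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A hardware constrained secondary user senses $W$ channels one at a time, and each sensing slot shortens its transmission within a period of $K\geq W$ slots. When occupancy is correlated in time, the sensing order affects both the present service and what the user will know later. In this paper, we determine when the greedy order, most likely idle channel first, is optimal for queuing delay. We consider error-free sensing of independent two-state Markov channels with a common transition matrix, and arrivals independent of the channels. We prove that every causal policy can be simulated by a policy with the greedy order which, in every period, finds the same number of busy channels and at least as many idle ones. If $K\geq 2W-1$, no packet leaves later under this coupling, whatever the arrival process and the sign of the correlation. For $K\geq6$ the condition is sharp: whenever $K\leq 2W-2$, there is an instance in which no stopping rule makes the greedy order minimize the long-run probability of excessive delay. If $K\leq 2W-6$, this order can even lose throughput. The simulation also applies to a model of unequal channels coupled by a common load. If that load is independent across periods, the greedy order is optimal for every $K\geq W$.
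\end{abstract}

\section{Introduction}\label{sec:intro}
Dynamic Spectrum Access (DSA) is attractive to a Secondary User (SU) only if the spectrum left by the Primary Users (PUs) can support a dependable Quality of Service (QoS). A simple radio cannot sense while it transmits, and it can examine only one channel at a time. It must therefore decide which channel to examine next, and when to stop and use the idle channels it has found. Since PU activity persists, each observation also carries information about later periods. The two decisions then form a partially observed restless bandit problem, whose objective depends on the whole history of a queue.

Several parts of this problem have been studied. In \cite{Jia}, the sensing / transmitting trade-off was formulated as optimal stopping for mean throughput. The authors in \cite{VA} replaced throughput by the Large Deviations (LD) exponent of the delay, for channels that are idle independently with equal probability, and left unequal and dependent probabilities for future work. For a user seeking a single channel, \cite{Jiang} showed that descending order of idle probability is optimal without adaptive modulation, and \cite{Kim} optimized the order for discovering a required bandwidth. Both treat one search at a time. For identical Markov channels and one sensed channel per period, the greedy (myopic) policy was analyzed in \cite{Zhao}. It was proved in \cite{Ahmad} that it maximizes expected throughput under positive correlation and can fail under negative correlation. The positive result was extended to a fixed number of sensed channels in \cite{AhmadLiu}, and to effective bandwidth in \cite{Chen}. When only some of the sensed channels can be used, the reward is not additive. There are then counterexamples \cite{Wang,LLA}, and the general sufficient conditions of \cite{LLA} restrict the discount factor or the correlation. Stopping with aggregation of Markov channels was considered in \cite{WN}, which concentrates on computing a myopic rule. A survey is given in \cite{Nino}.

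In this paper, we study the model of \cite{Jia,VA} with $W$ independent Markov channels that share a transition matrix, error-free sensing, and periods of $K\geq W$ slots. We prove that any policy, including one that observes the queue or senses only in order to learn, can be simulated in greedy order at the sole expense of sensing additional \emph{idle} channels (Theorem~\ref{th:sim}). For $K\geq 2W-1$, that is, roughly when a full scan takes at most half a period, the greedy order with a suitable stopping rule is therefore optimal for every criterion that is monotone in the service (Theorem~\ref{th:qos}). This includes the exact delay violation probability, and requires neither discounting nor positive correlation. For $K\geq 6$, we show that the condition cannot be weakened by even one slot (Theorem~\ref{th:sharp}). For $K\leq 2W-6$, the greedy order can also fail for throughput (Theorem~\ref{th:thr}). The positive results extend to a class of unequal channels that are dependent across frequency.

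\section{Problem Formulation}\label{sec:problem}
The band consists of channels $\ch_1,\ldots,\ch_W$. We write $X_i(t)=1$ if $\ch_i$ is idle in period $t$ and $X_i(t)=0$ if it is busy, and set $N(t)=\sum_iX_i(t)$. A period has $K\geq W$ slots. Sensing a channel takes one slot and reveals its state. If the SU stops after sensing $k$ channels, of which $s$ are idle and $b=k-s$ are busy, the service is
\begin{equation}\label{eq:service}
S(t)=s(K-k)=s(K-b-s)\triangleq r_b(s).
\end{equation}
Here one packet is the amount of data that one channel carries in one slot.

The arrivals $A(t)$ form an arbitrary process independent of the channels. They join an initially empty first-in-first-out queue with infinite buffer, so that $Q(t)=[Q(t-1)+A(t)-S(t)]^+$. Let $D(t)$ be the number of periods after $t$ needed to deliver the batch $A(t)$, with $D(t)=0$ if $A(t)=0$. The probability of excessive delay is
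\begin{equation}
\mathcal{P}_d\triangleq\limsup_{H\to\infty}\frac1H\sum_{t=1}^H\PP\{D(t)>D_{\rm max}\}.
\end{equation}

A \emph{decision} is either to sense a channel not yet sensed in the current period, or to stop. A \emph{policy} makes each decision as a function of its earlier sensing outcomes, the arrivals of earlier periods, and a private random seed. In particular, it can compute its queue length. A \emph{run} consists of the seed, the arrivals, and the sequence of decisions and outcomes.

We use two channel models. Each assigns a weight $a_i>0$ to every channel.
\begin{itemize}
\item \emph{Model M (Markov).} The channels are independent Markov chains with common transition probabilities $p_{01},p_{11}\in(0,1)$ into the idle state, and arbitrary initial idle probabilities in $(0,1)$. The \emph{belief} $\omega_i(t)$ is the probability that $X_i(t)=1$ given the observations before period $t$. The weight in period $t$ is $a_i=\omega_i(t)/(1-\omega_i(t))$.
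\item \emph{Model C (common load).} The weights $a_1\geq\cdots\geq a_W$ are constants, and $N(t)$ is an arbitrary hidden process. Given this process, the vectors $X(t)$ are independent, and $X(t)$ takes each value $x$ with $\sum_ix_i=N(t)$ with probability proportional to $\prod_ia_i^{x_i}$.
\end{itemize}
The law in Model C is the conditional Bernoulli distribution \cite{CDL}. The model includes memoryless independent channels with unequal idle probabilities $p_i$, by taking $a_i=p_i/(1-p_i)$. It also includes channels that, given a hidden process $Z(t)>0$, are idle independently with odds $a_iZ(t)$.

At the start of a period, we sort the channels into a \emph{list} by decreasing weight. In Model M, ties are broken by any fixed rule based on earlier observations. In Model C, the list is $\ch_1,\ldots,\ch_W$. A policy is \emph{ordered} if each of its decisions is to stop or to sense the first unsensed channel of the list. Its stopping rule is unrestricted.

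In Model M the list is easy to maintain \cite{Zhao,LLA}. The channels found idle move to the front and those found busy move to the back. If $p_{11}<p_{01}$, the list is then reversed.

\section{Optimizing the Sensing Order}\label{sec:order}
Suppose that a policy $\pi$ asks for $\ch_j$ while a channel $\ch_i$ ahead of it in the list is unsensed. Simply sensing $\ch_i$ instead would not allow us to follow $\pi$ afterwards, because $\pi$ may need the information about $\ch_j$. We will run $\pi$ as a subroutine and answer its requests so that the answers have exactly their original distribution. The subroutine receives the true arrivals and computes its own fictitious service and queue.

The basic step is Algorithm~\ref{alg:ex}. It is a Metropolis exchange \cite{Metro} of the two channels, arranged so that it can be carried out by sensing $\ch_i$ first. Improving a policy one decision at a time under a coupling is a classical technique in queuing control (see, e.g., \cite{TE}).

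\renewcommand\thealgorithm{A}
\begin{algorithm}[t]
\caption{Exchange step}\label{alg:ex}
\begin{algorithmic}
\STATE \texttt{Input:} In period $t$, $\pi$ asks for $\ch_j$, while the first unsensed channel of the list is $\ch_i$, $i\neq j$.
\STATE \texttt{Initialization:} Toss an independent coin with heads probability $\rho=a_j/a_i\leq1$.
\STATE \texttt{Main body:} Sense $\ch_i$.
\IF{$\ch_i$ is busy or the coin shows heads}
\STATE (\emph{Swap}) Report the outcome to $\pi$ as the state of $\ch_j$. Interchange the names $i$ and $j$ in all later requests of $\pi$ (Model M), or in its remaining requests of period $t$ (Model C).
\ELSE
\STATE (\emph{Keep}) Sense $\ch_j$ and report its state to $\pi$. If $\pi$ asks for $\ch_i$ later in period $t$, answer ``idle'' without sensing.
\ENDIF
\STATE In all other respects, carry out the decisions of $\pi$ and report their outcomes.
\end{algorithmic}
\end{algorithm}

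\begin{lemma}\label{lem:ex}
Consider Model M or C, a policy $\pi$, and an integer $d\geq1$. Let $\pi'$ follow $\pi$, except that it applies Algorithm~\ref{alg:ex} if the $d$-th decision of $\pi$ is to sense a channel out of order. Then the run of $\pi$ inside $\pi'$ has the same distribution as a true run of $\pi$. In every period, $\pi'$ finds as many busy channels as this internal run, and at least as many idle ones.
\end{lemma}

\begin{IEEEproof}
Condition on the seed of $\pi$, the whole arrival sequence, and the outcomes of the first $d-1$ decisions. These determine the $d$-th decision, and we may assume that it invokes Algorithm~\ref{alg:ex}. The decisions depend on the channels only through the observed states. Hence the conditional law of the channel process is its prior law conditioned on those states.

Let $\mu$ be the resulting law of $Y=(X(u))_{u\geq t}$, and let $\mu_{\alpha\beta}$ be its unnormalized restriction to $\{X_i(t)=\alpha,\,X_j(t)=\beta\}$. Let $\sigma$ interchange coordinates $i$ and $j$ of $Y$, in all periods for Model M and in period $t$ only for Model C. The images of these measures under $\sigma$ satisfy
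\begin{equation}\label{eq:balance}
\sigma\mu_{00}=\mu_{00},\quad \sigma\mu_{11}=\mu_{11},\quad \sigma\mu_{01}=\rho\,\mu_{10}.
\end{equation}
Indeed, in Model M the channels are still independent under $\mu$ and have the same transition matrix. This gives the first two identities and shows that $\sigma\mu_{01}$ is proportional to $\mu_{10}$. The ratio of their masses is $(1-\omega_i)\omega_j/[\omega_i(1-\omega_j)]=\rho$. In Model C, condition also on the process $N$. The periods are then independent, and $\sigma$ preserves $N(t)$ and all observed states. Changing $(x_i,x_j)$ from $(1,0)$ to $(0,1)$ multiplies the probability of $x$ by $\rho$. Since $\rho$ does not depend on $N$, averaging gives (\ref{eq:balance}).

Set $\tilde Y=\sigma Y$ in the swap branch and $\tilde Y=Y$ in the keep branch. From decision $d$ onward, every answer given to $\pi$ is the requested entry of $\tilde Y$. Since $\sigma$ is an involution, (\ref{eq:balance}) also gives $\rho\,\sigma\mu_{10}=\mu_{01}$. The law of $\tilde Y$ is therefore
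\begin{align*}
&\sigma(\mu_{00}+\mu_{01})+\rho\,\sigma(\mu_{10}+\mu_{11})+(1-\rho)(\mu_{10}+\mu_{11})\\
&=\mu_{00}+\rho\mu_{10}+\mu_{01}+\rho\mu_{11}+(1-\rho)(\mu_{10}+\mu_{11})=\mu.
\end{align*}
This proves the first assertion.

In the swap branch, each request is answered by one real sensing with the same outcome. In the keep branch, the real and reported outcomes differ only if $\pi$ does not ask for $\ch_i$ in period $t$. In that case $\pi'$ has sensed one additional channel, and that channel is idle.
\end{IEEEproof}

\begin{theorem}\label{th:sim}
In Model M or C, for every policy $\pi$ there is an ordered policy $\gamma$, and a coupling of their runs with the same arrivals, such that almost surely
\begin{equation}\label{eq:counts}
b^\gamma(t)=b^\pi(t)\quad\text{and}\quad s^\gamma(t)\geq s^\pi(t)\quad\text{for all }t.
\end{equation}
Here $b(t)$ and $s(t)$ count the busy and idle channels found in period $t$.
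\end{theorem}

\begin{IEEEproof}
Put $\pi_0=\pi$, and obtain $\pi_d$ by applying Lemma~\ref{lem:ex} to $\pi_{d-1}$ at decision $d$, with a fresh coin. By induction, the first $d$ decisions of $\pi_d$ are ordered, the innermost run of $\pi$ has its true distribution, and (\ref{eq:counts}) holds with $\pi_d$ in place of $\gamma$.

For $d'>d$, the policy $\pi_{d'}$ relays the first $d$ decisions of $\pi_d$ and their outcomes unchanged. We can thus define an ordered policy $\gamma$ whose first $d$ decisions are those of $\pi_d$, for every $d$. A period contains at most $W+1$ decisions, and all the nested policies end each period together. For $d\geq t(W+1)$, the first $t$ periods of both the real run and the innermost run therefore no longer depend on $d$. The limiting innermost run has the distribution of a run of $\pi$ on every finite horizon, and it satisfies (\ref{eq:counts}).
\end{IEEEproof}

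The simulation is an online algorithm. At most $W$ exchanges are created in a period, and those of past periods reduce to one permutation of the channel names. Thus $\gamma$ needs $O(W^2)$ operations per period beyond those of $\pi$.

\begin{theorem}\label{th:qos}
Suppose that either
\begin{itemize}
\item[(a)] $K\geq 2W-1$, in Model M or C; or
\item[(b)] $K\geq W$, in Model C with $N(1),N(2),\ldots$ independent.
\end{itemize}
Then every policy $\pi$ can be coupled with an ordered policy $\gamma$, with the same arrivals, so that $S^\gamma(t)\geq S^\pi(t)$ for all $t$. In particular, no packet leaves later under $\gamma$, and $\mathcal{P}_d(\gamma)\leq\mathcal{P}_d(\pi)$ for all $D_{\rm max}$ simultaneously.

In either model and for any $K\geq W$, one can achieve $S^\gamma(t)\geq 4W(K-W)K^{-2}S^\pi(t)$ for all $t$.
\end{theorem}

\begin{IEEEproof}
Start with the policy $\gamma$ of Theorem~\ref{th:sim}. By (\ref{eq:service}),
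\begin{equation}\label{eq:inc}
r_b(s+1)-r_b(s)=K-1-(k+s),\qquad k=b+s.
\end{equation}
In case (a), this is nonnegative whenever $k\leq W-1$, so (\ref{eq:counts}) gives $S^\gamma(t)\geq S^\pi(t)$.

In case (b), modify $\gamma$ so that real sensing ends as soon as $k+s\geq K-1$. Complete the simulation of that period by drawing the unsensed states privately from their conditional law. The periods are independent, so the distribution of the simulated run is unchanged. If $k+s$ never reaches $K-1$, then (\ref{eq:inc}) applies as before. Otherwise, let $b_0,s_0$ be the counts when it first does. Each sensing increases $k+s$ by at most $2$, so $b_0+2s_0\in\{K-1,K\}$. The real service is then $\lfloor(K-b_0)^2/4\rfloor$. Since $b_0\leq b^\pi(t)$, this is at least $\lfloor(K-b^\pi(t))^2/4\rfloor\geq S^\pi(t)$.

In both cases, the queue recursion gives $Q^\gamma(t)\leq Q^\pi(t)$ for all $t$. The cumulative departures are thus at least as large under $\gamma$, which proves the statements on delay.

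For the last assertion, fix $b$ and put $u=W-b$ and $v=K-W$. If $u\leq v$, then $r_b$ is increasing on $[0,u]$ and no service is lost. If $u>v$, concavity gives $r_b(s^\gamma)\geq\min\{r_b(s^\pi),r_b(u)\}$, and
\[
\frac{r_b(u)}{\max_s r_b(s)}\geq\frac{4uv}{(u+v)^2}\geq\frac{4Wv}{K^2},
\]
because $v<u\leq W$.
\end{IEEEproof}

Under (a) or (b), ordered policies therefore also suffice for mean delay, throughput, effective capacity, and the LD exponent. It remains to choose when to stop. The next two corollaries use standard arguments, namely convexity in the belief (as in \cite{LZ}) and backward induction. Theorem~\ref{th:qos} makes the resulting rules optimal among all adaptive sensing orders.

\begin{corollary}\label{cor:thr}
Consider Model M with $K\geq2W-1$, a finite horizon, and a bounded payoff that depends on the arrivals and services and is nondecreasing in each $S(t)$. The expected payoff is maximized by sensing the next channel of the list exactly when its belief is at least a threshold. The threshold may depend on the rest of the state, including the other beliefs.
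\end{corollary}

\begin{IEEEproof}
Lemma~\ref{lem:ex} applies after any history, so we only need to compare stopping with sensing the next channel. Vary the belief $\omega\in[0,1]$ of that channel and fix the rest of the state. The optimal value of sensing it is affine in $\omega$. The optimal value of stopping is a supremum of affine functions, and hence convex. At $\omega=1$, sensing it and then stopping leads to the same next beliefs and, by (\ref{eq:inc}), to no less service. The set on which sensing is at least as good is thus a closed interval containing $1$.
\end{IEEEproof}

Now consider Model C with independent and identically distributed (i.i.d.) $N(t)$. As in \cite{VA}, let the SU apply the same one-period rule in every period, without using the queue. Assume that the arrivals have a finite limiting log-moment generating function $\Lambda_A$. The LD exponent of the rule is
\[
\theta^*=\sup\{\theta\geq0:\Lambda_A(\theta)+\log\E e^{-\theta S}\leq0\}.
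\]
Let $e_s(a)$ be the $s$-th elementary symmetric polynomial in the weights. Set $Z_{W,s}=\PP\{N(t)=s\}/e_s(a)$ and $U_{W,s}=Z_{W,s}e^{-\theta s(K-W)}$. For $0\leq s\leq k<W$, set
\begin{align*}
Z_{k,s}&=Z_{k+1,s}+a_{k+1}Z_{k+1,s+1},\\
U_{k,s}&=\min\{Z_{k,s}e^{-\theta s(K-k)},\,U_{k+1,s}+a_{k+1}U_{k+1,s+1}\}.
\end{align*}

\begin{corollary}\label{cor:ld}
In this setting, some rule, with an arbitrary adaptive order, has $\theta^*\geq\theta$ if and only if $\Lambda_A(\theta)+\log U_{0,0}\leq0$. The best exponent can thus be found by bisection, with $O(W^2)$ operations and one evaluation of $\Lambda_A$ per step.
\end{corollary}

\begin{IEEEproof}
The first $k$ channels have states $x_1,\ldots,x_k$ with probability $Z_{k,s}\prod_{i\leq k}a_i^{x_i}$, where $s=\sum_{i\leq k}x_i$. Backward induction shows that $U_{0,0}$ is the minimum of $\E e^{-\theta S}$ over ordered rules. By Theorem~\ref{th:qos}(b), it is the minimum over all rules. For each rule, the function defining $\theta^*$ is convex and vanishes at $0$, so it is nonpositive at $\theta\geq0$ exactly when $\theta\leq\theta^*$.
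\end{IEEEproof}

\section{Sharpness of the Condition on $K$}\label{sec:sharp}
When $K\leq2W-2$, sensing an idle channel can reduce the service. The SU may then prefer to skip a channel that is almost surely idle and spend the slot on one about which it knows less. We show that this advantage persists in the long run. In this section the channels follow Model M and start in their stationary distribution, and $\ell=\lfloor K/2\rfloor$.

\begin{theorem}\label{th:sharp}
Let $K\geq6$ and $W\leq K\leq2W-2$. There are $0<p_{01}<p_{11}<1$ and an arrival process modulated by a finite periodic Markov chain such that, for $D_{\rm max}=0$,
\[
\inf_\pi\mathcal{P}_d(\pi)<\inf_{\gamma\ {\rm ordered}}\mathcal{P}_d(\gamma).
\]
\end{theorem}

\begin{IEEEproof}
Put $n=K-\ell$, $m=W-n$, and $R=n\ell$. Then $1\leq m\leq n$, and $R$ is the largest possible service. It is obtained only by stopping with $s=k\in\{\ell,n\}$. Take $p_{01}=y=1/(2mR)$ and $p_{11}=x=1-\delta$, where $0<\delta<\min\{y,1/(2K)\}$ will be chosen small.

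\emph{Step 1: the value of information.} Suppose that at the end of a period $n$ channels are known to be idle, and each of the other $m$ is idle independently with probability $u$. Let $\Gamma(u)$ be the increase in the maximum expected service of the next period when these $m$ states are revealed. We claim that $\Gamma(x)<x\Gamma(y)$ for small $\delta$.

With or without the information, the $n$ known channels have the highest possible belief $x$. By Theorem~\ref{th:qos}(b), applied to one period, we may sense them first. Stopping is optimal when $k+s\geq K-1$, since no further outcome can increase the service. If $k<n$ and $k+s\leq K-2$, one more sensing increases the expected service by $x(K-k-1)-s\geq1-\delta K>0$. The information therefore matters only after reaching $k=n$ with $s\leq\ell-2$, and
\begin{equation}\label{eq:gamma}
\Gamma(u)=\sum_{s=0}^{\ell-2}\binom ns x^s\delta^{n-s}\,\Gamma_s(u),
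\end{equation}
where $\Gamma_s(u)\geq0$ is its value from that state. Acting as if all $m$ channels had been idle shows that $\Gamma_s(x)\leq m\delta R$.

At $s=\ell-2\geq1$, stopping yields $s\ell$. If all $m$ channels had been idle, one more sensing yields on average $(s+x)(\ell-1)\geq s\ell+1/2$. If all had been busy, any continuation yields on average at most $s(\ell-1)+myR\leq s\ell-1/2$. For $u=y$, both configurations have probability at least $y^m$, so $\Gamma_{\ell-2}(y)\geq y^m/2$. By (\ref{eq:gamma}), $\Gamma(x)/\Gamma(y)=O(\delta)$, which proves the claim. Fix $\delta$ and $\beta$ with
\begin{equation}\label{eq:beta}
\Gamma(x)<\beta<x\Gamma(y).
\end{equation}

\emph{Step 2: a two-period problem.} Let $X(0)=z$ be known, and let $J^*(z)$ be the maximum expectation of
\[
J=\beta\,\mathbf{1}\{S(1)=R\}+S(2).
\]
Let $V(z)$ be the maximum of $\E S(2)$ when $X(1)$ is revealed. Suppose that $z$ has exactly $n$ idle channels.

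A policy that senses those $n$ channels before any other obtains $S(1)=R$ only by leaving the other $m$ unsensed. If it stops with $s=k=n$, its conditional expected service in period $2$ is at least $\Gamma(y)$ below the value with full information. If it stops with $s=k=n-1$, the shortfall is at least $x\Gamma(y)$, as one sees by revealing the $n$-th channel for free. By (\ref{eq:beta}), every such policy has $\E J\leq V(z)$.

Alternatively, sense the $m$ channels that are busy in $z$ and $n-m$ of the others. Stop if all are idle, and otherwise sense every channel. With optimal decisions in period $2$, this gives
\[
J^*(z)\geq V(z)+\eta,\qquad \eta\triangleq y^mx^{n-m}(\beta-\Gamma(x))>0.
\]

\emph{Step 3: the arrivals.} Divide time into cycles of $L$ periods, and call the last three periods of each cycle $0,1,2$. Each cycle has one batch, drawn independently. With probability $\epsilon$, it has size $R$ and arrives in period $1$. Otherwise it arrives in period $2$, with size uniform on $\{1,\ldots,R\}$. Choose $\epsilon$ so that $\epsilon R/(1-\epsilon)=\beta$.

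Ignoring any backlog, the probability that the batch is delivered in its arrival period is $(1-\epsilon)\E J/R$. Here $S(2)$ denotes the service when no batch arrived in period $1$. A backlog can only lower this probability. Write $\bar J=\E J^*(X(0))$.

\emph{Step 4: ordered policies.} An ordered policy need not know $X(0)$. Let $z^*$ be the vector in which exactly the first $n$ channels of its list for period $1$ are idle. This list begins with the channels found idle in period $0$ and ends with those found busy. Hence, whenever $N(0)=n$, the vector $z^*$ is consistent with the observations of period $0$. All beliefs lie in $[y,x]$, so each consistent vector has conditional probability at least $\delta^W$. It follows that
\[
\PP\{X(0)=z^*\}\geq\nu\triangleq\delta^W\,\PP\{N(0)=n\}>0.
\]
Condition on $X(0)$ and the history through period $0$. The conditional expectation of $J$ is at most $J^*(X(0))$. By Step 2, it is at most $J^*(X(0))-\eta$ when $X(0)=z^*$. In every cycle, the batch is therefore on time with probability at most $(1-\epsilon)(\bar J-\eta\nu)/R$.

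\emph{Step 5: a better policy.} In each of the first $L-3$ periods of a cycle, sense $\ch_1$ and stop. In period $0$, sense every channel, and then use a policy attaining $J^*(X(0))$.

Given the past, the first $L-3$ periods supply at least $2R$ units of service with probability at least $1-\xi_L$, where $\xi_L\to0$ as $L\to\infty$. On this event, the backlog at the end of period $0$ is zero or is at least $R$ below its value in the previous cycle. In any case, it rises by at most $R$. Comparison with a reflected random walk shows that, for $\xi_L<1/2$, it is positive with probability at most $\xi_L/(1-\xi_L)$.

The batch is thus on time with probability at least $(1-\epsilon)\bar J/R-\xi_L/(1-\xi_L)$. None of $\epsilon,\eta,\nu,\bar J$ depends on $L$, so this exceeds the bound of Step 4 for large $L$. Since there is one batch per cycle, the theorem follows.
\end{IEEEproof}

Theorem~\ref{th:sharp} uses specially timed traffic. A few slots further below the threshold, no such traffic is needed.

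\begin{theorem}\label{th:thr}
Let $W\leq K\leq2W-6$ and $p_{01}=1-p_{11}=y$. For all sufficiently small $y>0$, some policy has a long-run mean throughput strictly above the supremum over ordered policies.
\end{theorem}

\begin{IEEEproof}
Let $g(N)=\max_{0\leq s\leq N}s(K-s)$, and call $g(N(t))-S(t)\geq0$ the \emph{loss} in period $t$. For $1\leq N<\ell$, define $\Delta_N=g(N+1)-g(N)>0$ and
\[
\kappa_N=\frac{g(N)-\max_{0\leq s\leq N}r_{W-N}(s)}{W-N}>0.
\]
Taking $s=N$ shows that $\kappa_N\leq N$. Taking $s=N-1$ shows that $\kappa_N<N$ if $N-1>K-W$. Since $K\leq2W-6$, this holds for $N=\ell-1$. Let $C_1$ and $C_2$ be the values of
\begin{equation}\label{eq:const}
2^{-W}\sum_{N=1}^{\ell-1}\binom WN(W-N)\sqrt{2v_N\Delta_N}
\end{equation}
for $v_N=N$ and $v_N=\kappa_N$, respectively. Then $C_2<C_1$. Divide time into blocks of $L=\lceil y^{-2/3}\rceil$ periods. All asymptotics below are for $y\to0$, with constants depending only on $K$ and $W$.

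\emph{Ordered policies lose at least $(C_1-o(1))\sqrt y$ per period.} Condition on the seed, the arrivals, and the channel states through the first period of a block. Suppose that $N$ channels are then idle, with $1\leq N<\ell$. With probability $q=(1-y)^{W(L-1)}=1-o(1)$, no channel changes within the block. Call the resulting run \emph{quiet}. Let $m_j$ be the number of times it senses the busy channel $\ch_j$ in periods $2,\ldots,L$ of the block.

A channel last seen busy $h$ periods ago has belief $(1-(1-2y)^h)/2$, which increases with $h$. A channel last seen idle, or never seen, has belief at least $1/2$. In the quiet run, an idle channel can have been seen busy only before the block. Hence, once $\ch_j$ has been sensed within the block, all $N$ idle channels precede it in every later list of the block. A period that senses $\ch_j$ again therefore has $s=N$ and loss $Nb$. The total loss of the quiet run is at least $N\sum_j(m_j-1)$.

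Next, suppose that the only change is that $\ch_j$ becomes idle in period $u\in\{2,\ldots,L\}$. This has probability at least $qy$. Until $\ch_j$ is next sensed, the run agrees with the quiet run and loses at least $\Delta_N$ per period. Among periods $2,\ldots,L$, those in which the quiet run does not sense $\ch_j$ form $m_j+1$ possibly empty gaps, of lengths $h_r-1$ with $\sum_rh_r=L$. Summed over $u$, the number of periods before detection is
\begin{equation}\label{eq:gaps}
\sum_r\frac{h_r(h_r-1)}2\geq\frac{L^2}{2(m_j+1)}-\frac L2.
\end{equation}
The scenarios considered are disjoint. By the arithmetic-geometric mean inequality, the expected loss in the block is at least
\begin{align*}
&q\sum_j\Big[N(m_j+1)+\frac{y\Delta_NL^2}{2(m_j+1)}-O(1)\Big]\\
&\qquad\geq q(W-N)L\sqrt{2N\Delta_Ny}-O(1).
\end{align*}
Averaging over $N$ and dividing by $L$ proves the bound, uniformly over ordered policies.

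\emph{A policy that loses at most $(C_2+o(1))\sqrt y$ per period.} Sense all channels in the first period of each block, and let $N$ be the number found idle. If $N\geq\ell$, use $\ell$ of them in the following periods. If $N=0$, keep sensing all channels. Otherwise sense only the $N$ idle channels, except for a \emph{sweep} once every
\[
d_N=\Big\lceil\sqrt{2\kappa_N/(\Delta_Ny)}\,\Big\rceil
\]
periods. A sweep senses all $W-N$ busy channels and the number of idle ones that maximizes $r_{W-N}$. On seeing any change, sense all channels in the next period. If $N'$ are idle, use $\min\{N',\ell\}$ of them for the rest of the block.

For $1\leq N<\ell$, a block without changes has loss at most $(W-N)\kappa_NL/d_N+O(1)$. A block with exactly one change has probability $O(yL)$. Its loss is $O(1+L\sqrt y)$, plus $\Delta_N$ for each period in which a newly idle channel is undetected. For each busy channel, the left side of (\ref{eq:gaps}) is now at most $Ld_N/2$. Each choice of that channel and of the time of its change has probability at most $y$. Blocks with two or more changes contribute $O(y^2L^3)$ to the expected loss. The expected loss per period is thus at most
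\begin{align*}
&(W-N)\Big[\frac{\kappa_N}{d_N}+\frac{y\Delta_Nd_N}2\Big]+O\big(L^{-1}+y^{3/2}L+y^2L^2\big)\\
&\qquad=(W-N)\sqrt{2\kappa_N\Delta_Ny}+O(y^{2/3}).
\end{align*}
For $N=0$ and $N\geq\ell$, a block with at most one change has loss $O(1)$, so only the error term remains. Averaging over $N$ proves the bound. Since $C_2<C_1$ and $\E g(N(t))$ does not depend on the policy, the theorem follows.
\end{IEEEproof}

\section{Results and Discussion}\label{sec:results}
We illustrate the results for $W=10$ Markov channels. For $K\geq19$, the list rule of Section~\ref{sec:problem} can be adopted without loss for any monotone QoS criterion. Once initialized, it needs only the sign of $p_{11}-p_{01}$. The traffic, the queue, and the deadline enter through the stopping rule alone. For every $10\leq K\leq18$, Theorem~\ref{th:sharp} gives an instance in which this separation of ordering from stopping fails. At $K=15$, Theorem~\ref{th:qos} still guarantees $8/9$ of the service of any policy in every period.

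For $K=W=10$, the dimensions of the example in \cite{VA}, (\ref{eq:const}) gives $C_1\approx8.86$ and $C_2\approx8.34$. The gap in throughput is small, but it changes the stability region. Take bounded i.i.d.\ arrivals whose mean lies strictly between the two throughputs of Theorem~\ref{th:thr}. Then $\E Q(t)$ grows linearly under every ordered policy. The sweeping policy has stationary and ergodic service from block to block, so it keeps the queue stable \cite{Loynes}.

Theorem~\ref{th:sim} does not conflict with the counterexamples of \cite{Ahmad,Wang,LLA}. In those models the number of sensed channels is fixed, whereas the keep branch of Algorithm~\ref{alg:ex} senses one more. Note also that Theorem~\ref{th:sim} does not use (\ref{eq:service}). It implies optimality of the greedy order for any service function that is nondecreasing in $s$ for fixed $b$.

\section{Conclusion}\label{sec:conclusion}
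For independent Markov channels with a common transition matrix, error-free sensing, and $K\geq\max\{W,6\}$, the greedy sensing order is delay optimal in all instances if and only if $K\geq2W-1$. Above this threshold, ordered policies dominate all others along coupled sample paths. The same construction settles the order for unequal channels with a common load, for every $K\geq W$ when the periods are independent. We have not given an efficient method for computing the stopping thresholds for Markov channels, nor decided whether the greedy order maximizes throughput for $2W-5\leq K\leq2W-2$. Sensing errors and unequal transition matrices lie outside our results.

\end{document}
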